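# The Minimax Hallucination Rate of Linear Next-token Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

Thrampoulidis (2024) showed that linear next-token prediction (NTP) is organized by two matrices. A max-margin matrix $W^{\rm mm}$ separates the tokens that can follow a context from those that cannot, and a finite matrix $W^\star$ fits the log-odds of the former. We ask how these matrices determine the probability that a decoder trained on $n$ sequences emits an impossible token after a fresh context. For margins $1/\|W^{\rm mm}\|$ between $n^{-1/2}$ and order $\log^{-3/2}n$, we prove that the dimension-free minimax rate over linear decoders is, up to logarithmic factors,
$$\min\Big\{\frac{\|W^{\rm mm}\|^2\,(1+\|W^\star\|)}{n},\ \frac{\|W^{\rm mm}\|}{\sqrt n}\Big\}.$$
Hallucinations can therefore decay as $1/n$, although the excess cross-entropy cannot beat $1/\sqrt n$. Cross-entropy minimization misses this rate. The limit of gradient descent can hallucinate at a constant rate, and the entire regularization path at rate $n^{-4/5}$. The optimal rate is attained, without tuning, by a one-pass variant of SGD that samples its negative token after making the positive update. This update preserves exactly a Gaussian law centered at the unknown decoder.

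## 1 Introduction

In binary classification, the margin $\gamma$ plays two roles. Gradient descent (GD) converges in direction to the classifier that maximizes it [2], and that classifier has expected test error $O(1/(\gamma^2n))$ in every dimension [3, 4].

In NTP, a context admits several next tokens and excludes the rest. Thrampoulidis [1] extended the first role of the margin to this setting. He showed that GD diverges along a matrix $W^{\rm mm}$ that ties the in-support tokens and ranks them above all others. On a complementary subspace, GD converges to a matrix $W^\star$ that fits the in-support log-odds. He left generalization open, including the choice of a suitable measure of it.

The natural counterpart of test error is the probability of generating an out-of-support token, which we call a *hallucination*. The supports are described by $W^{\rm mm}$ alone, so one might expect $W^\star$ to be irrelevant. However, an observed token never reveals whether a different token would also have been valid, and a single linear decoder must serve both purposes. This leads to our question: *How do the margin of the supports and the complexity of the probabilities inside them jointly limit the hallucination rate of a linear decoder?*

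**Model.** As in [1], context embeddings are fixed and only the decoder is trained. We impose the separability and compatibility conditions of [1] on the population, with $\|W^{\rm mm}\|\le1/\gamma$ and $\|W^\star\|\le B$, and observe $n$ independent context–token pairs. The embedding dimension $d$ is unrestricted, which includes the overparameterized regime. The vocabulary has size $V$.

### 1.1 Contributions and Organization

**Cross-entropy minimization.** After the setup in Sec. 2, we examine the two estimators of [1], with $\gamma$ and $B$ constant. The GD limit can hallucinate at a constant rate (Sec. 3). Even the best point of the regularization path can hallucinate at rate $\Omega(n^{-4/5})$ (Sec. 4).

**A fast rate.** In Sec. 5 we introduce *look-ahead SGD* and bound its hallucination rate by
$$O\Big(\min\Big\{\frac{B+\log(nV)}{\gamma^2n},\ \frac{\sqrt{\log V}}{\gamma\sqrt n}\Big\}\Big).$$
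The best bounds implied by work on inverse linear optimization are $O(1/(\gamma\sqrt n))$ [5] and $O(\sqrt{Vd}/(\gamma n))$ [6, 7]. Neither beats $n^{-1/2}$ when $d\ge n$.

**Optimality.** In Sec. 6 we match this bound up to logarithmic factors, for every algorithm that outputs a linear decoder. In particular, the product $B/\gamma^2$ is unavoidable.

Secs. 7 and 8 cover related work and limitations. Complete proofs are in the appendix.

## 2 Setup

A *source* is a finitely supported distribution of pairs $(h,z)\in\mathbb R^d\times[V]$ with $\|h\|\le1$ and $V\geq 2$. Here $h$ is a context embedding and $z$ is the next token. Write $p(\cdot|h)$ for the conditional law of $z$ and $\mathcal S(h)$ for its support.

A decoder $W\in\mathbb R^{V\times d}$ predicts the softmax distribution $\mathbb S(Wh)$. Its population cross-entropy and its *hallucination rate* are
$$\mathrm{CE}(W)=\mathbb E\big[-\log\mathbb S_z(Wh)\big],\qquad \mathrm{Hal}(W)=\mathbb E\sum_{v\notin\mathcal S(h)}\mathbb S_v(Wh).$$
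The conditional entropy $\mathcal H=\mathbb E[-\log p(z|h)]$ is a lower bound on $\mathrm{CE}$. Matrix norms are Frobenius norms.

The following are the population versions of the two conditions in [1].

**Definition 1 (Compatible).** A source is NTP-compatible if some $W$ satisfies, for every context $h$,
$$(e_z-e_{z'})^\top Wh=\log\frac{p(z|h)}{p(z'|h)}\qquad\text{for all }z,z'\in\mathcal S(h).$$
The solution of least norm is $W^\star$.

**Definition 2 (Separable).** A source is NTP-separable if some $W$ satisfies, for every context $h$,
$$(e_z-e_{z'})^\top Wh=0,\qquad(e_z-e_v)^\top Wh\ge1\qquad\text{for all }z,z'\in\mathcal S(h),\ v\notin\mathcal S(h).$$
The solution of least norm is the NTP-SVM solution $W^{\rm mm}$.

For $\gamma\in(0,1]$ and $B\ge0$, let $\mathcal P(\gamma,B)$ be the class of sources, in any dimension, that satisfy both conditions with $\|W^{\rm mm}\|\le1/\gamma$ and $\|W^\star\|\le B$. A *learner* maps $n$ independent samples $(h_t,z_t)$ to a decoder $\widehat W$. It may be randomized and computationally unbounded. It is never shown the supports.

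**Remark 1 (The entropy gap is too slow).** One always has $\mathrm{Hal}(W)\le\mathrm{CE}(W)-\mathcal H$, but this cannot give a rate below $n^{-1/2}$. Take $V=2$ and $k=\lceil\sqrt n\rceil$ equally likely orthonormal contexts with log-odds $\pm k^{-1/2}$. This source is in $\mathcal P(1,1)$. Flipping one sign changes the law of the sample by $O(n/k^2)=O(1)$ in KL divergence. Assouad's lemma then gives a worst-case expected entropy gap of $\Omega(1/k)$.

## 3 Does the NTP-SVM of the training set hallucinate?

Suppose the empirical distribution is compatible and separable. By [1, Lem. 2 and Thm. 2], GD with a small constant step size then diverges in norm and converges in direction to the NTP-SVM solution of the sample. That solution treats every unobserved continuation as impossible. A single such error can ruin it.

**Proposition 1.** For every $n\ge6$ there is a source in $\mathcal P(1/2,0)$ on which, with probability at least $1/6$, the GD iterates satisfy $\liminf_{k\to\infty}\mathrm{Hal}(W_k)\ge1-2/n$.

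The proof is in App. B.1. Since this failure comes from overfitting, we next allow regularization.

## 4 Regularization path

Let $\widehat W_R$ minimize the empirical cross-entropy over $\|W\|\le R$. The next result holds even if an oracle chooses $R$ after seeing both the sample and the source.

**Theorem 1 (Hallucination along the regularization path).** There is an absolute constant $c>0$ such that, for all large $n$, some source in $\mathcal P(1/2,2)$ satisfies
$$\Pr\Big[\inf_{R>0}\mathrm{Hal}(\widehat W_R)\ge c\,n^{-4/5}\Big]\ge\frac15 .$$

*Proof sketch (App. B.2 for details).* Two groups of contexts have the same log-odds. In one group, each context has a private coordinate. These coordinates absorb label noise and inflate the group's shared logit. The estimator fits the resulting spurious difference between the groups through a direction of small variance, which therefore receives a large weight. That weight favors an impossible token after a third, rare group of contexts. Any regularization strong enough to prevent the inflation also prevents the rare group from being learned.

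## 5 Look-ahead SGD

An SGD step on the cross-entropy adds $\eta h$ to the row of the observed token. It subtracts $\eta h$ from the rows in proportion to their predicted probabilities. We perform these two parts in sequence, and sample the second.

**Definition 3 (Look-ahead SGD).** Draw $W_0$ with independent $N(0,\eta)$ entries. For $t=1,\dots,n$, set
$$Y_t=W_{t-1}+\eta\,e_{z_t}h_t^\top,\qquad v_t\sim\mathbb S(Y_th_t),\qquad W_t=Y_t-\eta\,e_{v_t}h_t^\top.\tag{1}$$
Output $\widehat W$ chosen uniformly from $W_0,\dots,W_{n-1}$.

A step costs $O(Vd)$ operations. With $q=\mathbb S(W_{t-1}h_t)$, its mean over $v_t$ is
$$\frac{\eta}{1+(e^{\eta\|h_t\|^2}-1)\,q_{z_t}}\,(e_{z_t}-q)h_t^\top .$$
This is an ordinary SGD step with step size in $[\eta e^{-\eta},\eta]$. The reason for the particular form (1) is the following exact property.

**Lemma 1 (Gaussian invariance).** Fix $h_t$ and any decoder $W^\circ$. If $W_{t-1}\sim N(W^\circ,\eta I)$ and, independently, $z_t\sim\mathbb S(W^\circ h_t)$, then $W_t\sim N(W^\circ,\eta I)$.

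The update does not use $W^\circ$, and the invariant law does not depend on the context. Label noise moves the iterate far from $W^\circ$ in norm, but at stationarity it produces no drift in any direction.

**Theorem 2 (Guarantees for look-ahead SGD).** Take any source, any $\eta>0$ and any decoder $W^\circ$. Let $\Delta=\mathrm{CE}(W^\circ)-\mathcal H$.

(a) If the source is NTP-separable with $\|W^{\rm mm}\|\le1/\gamma$, then
$$\mathbb E\,\mathrm{Hal}(\widehat W)\le\frac{e^\eta}{\eta\gamma n}\Big(2\|W^\circ\|+\sqrt{2\eta n\Delta}\Big).$$

(b) The cross-entropy satisfies
$$\mathbb E\,\mathrm{CE}(\widehat W)-\mathcal H\le\Delta+\frac{\|W^\circ\|^2}{2\eta n}+\eta .$$

(c) For any fixed sets of tokens $A(h)$,
$$\mathbb E\sum_{v\in A(h)}\mathbb S_v(\widehat Wh)\le\frac{e^\eta}{\log2}\Big(\mathbb E\sum_{v\in A(h)}\mathbb S_v(W^\circ h)+\Delta+\frac{\|W^\circ\|^2}{2\eta n}\Big).$$

*Proof sketch (App. B.3 for details).* Because in-support tokens are tied, $\langle W^{\rm mm},W_t\rangle$ never decreases. It grows by at least $\eta$ whenever $v_t$ is out of support. The perceptron argument [3] would now bound $\|W_n-W_0\|$, but in NTP this can grow like $\sqrt n$. We instead track the relative entropy between the law of $W_t$ and $N(W^\circ,\eta I)$. By Lemma 1 it grows by at most $\Delta$ per step on average, and it controls the mean of every fixed projection of $W_n$.

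Choosing $W^\circ$ on the ray $W^\star+RW^{\rm mm}$, or $W^\circ=0$, gives the following.

**Corollary 1.** For every source in $\mathcal P(\gamma,B)$, look-ahead SGD with $\eta=1$ satisfies
$$\mathbb E\,\mathrm{Hal}(\widehat W)\le\min\Big\{\frac{14\,(B+\log(nV))}{\gamma^2n},\ \frac{4\sqrt{\log V}}{\gamma\sqrt n}\Big\}.$$

The algorithm needs neither $\gamma$ nor $B$. On the sources of Prop. 1 and Thm. 1, its rate is $O(\log n/n)$.

**Remark 2.** The fast rate does not require collapsing onto one valid token. For fixed $\gamma,B,V$, take $\eta=1/\log n$. Parts (a) and (b) give hallucination rate $O(\log^2n/n)$ together with entropy gap $O(1/\log n)$. Part (c) needs no exact sparsity: tokens that are rare under a well-fitting decoder remain rare under $\widehat W$.

## 6 The role of the finite component

The factor $B$ in Cor. 1 arises because $W^\star$ may favor impossible tokens by up to $\sqrt2B$ in logits, which the margin component must overcome. No learner avoids this cost.

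**Theorem 3 (Minimax lower bound).** There are absolute constants $c,C>0$ with the following property. Let $n\ge2$, $B\ge0$ and $C\log^3n\le\gamma^{-2}\le n$. For every learner there is a source in $\mathcal P(\gamma,B)$, with $V=2$, on which
$$\mathbb E\,\mathrm{Hal}(\widehat W)\ge c\,\min\Big\{\frac{1+B/\log^{5/2}n}{\gamma^2n},\ \frac1{\gamma\sqrt n}\Big\}.$$

Together with Cor. 1, this determines the minimax rate up to logarithmic factors. The rate grows linearly in $B$ until $B\approx\gamma\sqrt n$, and then saturates. For $V=2$ and $B\ge\gamma\sqrt n\log^{5/2}n$, the two bounds agree up to constants.

*Proof sketch (App. B.4 for details).* We index $N\approx\min\{B,\gamma\sqrt n\}$ sources by the leaves of a binary tree. They have different supports, but the sample typically cannot distinguish them. To be safe on the frequent contexts of most of these sources, a decoder must give the root a weight comparable to the total weight of the leaves. To be safe on their rare contexts, it must give a typical leaf more than $11/N$ times the weight of the root. It cannot do both.

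The obstruction is specific to linear decoders. On these sources, always answering token 1 never hallucinates. An intercept does not remove the obstruction, as we note at the end of App. B.4.

## 7 Related work

The conditions and the matrices $W^\star,W^{\rm mm}$ are due to [1], which studies optimization on a fixed training set. Measuring hallucination by the mass on invalid outputs is standard; see, e.g., [8].

Joshi et al. [9] study learning from one of several correct answers. They obtain $1/n$ rates for finite classes of answer sets, and give examples where likelihood maximization fails. Extensions to infinite classes appear in [10, 11]. These learners do not output linear softmax decoders. Guarantees for maximum likelihood [9, 12] pass through estimation of the whole conditional law, which is slow in our setting (Remark 1). Chen et al. [13] show that *coverage* can generalize faster than cross-entropy. Coverage concerns valid outputs that receive too little mass, the tail opposite to ours.

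Predicting an in-support token is an instance of inverse linear optimization. Dividing regret by $\gamma n$ turns the bounds of Bärmann et al. [5], Sakaue [6] and Gupta et al. [7] into the rates quoted in Sec. 1.1. The gap-dependent bounds of [14, 15] require a unique optimal action, which excludes the ties of NTP. We know of no earlier dimension-free rate below $n^{-1/2}$ for linear decoders with ties, nor of a lower bound involving $\|W^\star\|$.

Several of our tools have precedents. Controlling every projection of an online sum by comparison with a Gaussian comes from discrepancy theory [16]. In particular, Liu, Sah and Sawhney [17] construct a walk with an exactly Gaussian fixed point. There the algorithm chooses the steps and knows the center. In (1), the data supplies half of each step and the center is unknown. Lemma 1 is a Gibbs step with a Gaussian auxiliary variable, as in [18], and it resembles the exchange algorithm [19]. Private coordinates that enforce margin constraints appear in [20]. The inflation behind Thm. 1 is related to the bias of high-dimensional logistic regression [21].

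## 8 Conclusion, limitations and future work

Both matrices of [1] have a statistical meaning. For linear decoders, the classical quantity $\|W^{\rm mm}\|^2$ is multiplied by $1+\|W^\star\|$, and a small change to SGD attains the resulting rate. Several questions remain.

- **Logarithms and large margins.** Our bounds differ by logarithmic factors. Thm. 3 also requires $\gamma\lesssim\log^{-3/2}n$.
- **Standard training.** We do not claim that the exponent $4/5$ is sharp. We have not analyzed ordinary SGD or early-stopped GD.
- **Two optimal rates at once.** Thm. 2 favors $\eta=1$ for hallucination and $\eta\approx n^{-1/2}$ for cross-entropy. We have not shown that one decoder attains both rates.
- **Autoregressive data.** We use one token from each independent sequence. When later contexts depend on earlier tokens, the independence used in Lemma 3 fails.

## A Notations

Logarithms are natural unless marked, $\sigma(s)=1/(1+e^{-s})$, and $s_+=\max\{s,0\}$.

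All our lower bounds have $V=2$. There we specify a context by a vector $x$ with $\|x\|\le2$, and set $h=x/2$. To a decoder $W$ we associate $w=W^\top(e_1-e_2)/2$, so that token 1 has predicted probability $\sigma(\langle w,x\rangle)$. The decoder of least norm with a given $w$ is $(e_1-e_2)w^\top$, and its norm is $\sqrt2\|w\|$.

## B Proofs

### B.1 Proof of Proposition 1

Let $u,b,f_1,\dots,f_{n^3}$ be orthonormal, and let $I$ be uniform on $[n^3]$. With probability $1/n$, the context is $x=b/n$ and the token is uniform. Otherwise $x=u+b+f_I$ and the token is 1. Then $W^\star=0$, and $w=u$ shows that $\|W^{\rm mm}\|\le\sqrt2$.

Consider the event that the first context appears exactly once, that its token is 2, and that all sampled indices are distinct. Its probability is at least $\frac1{2e}(1-\frac1{2n})\ge\frac16$. On this event the sample is one-hot. Its NTP-SVM minimizes $\|w\|$ subject to
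$$\langle w,b\rangle\le-n,\qquad\langle w,u+b+f_i\rangle\ge1\quad\text{for the }n-1\text{ sampled }i .$$
The solution has $\langle w,b\rangle=-n$ and $\langle w,u\rangle=(n^2-1)/n$. Its coordinate on $f_i$ is $(n+1)/n$ for sampled $i$, and zero otherwise. Hence $\langle w,u+b+f_i\rangle=-1/n<0$ for every unsampled $i$.

GD diverges in this direction, so the probability of token 2 on these contexts tends to one. Their total mass is at least $(1-1/n)(1-1/n^2)\ge1-2/n$. ∎

### B.2 Regularization path

#### B.2.1 Auxiliary Lemma

Fix $\lambda>0$. Let $\rho(s)>0$ be the unique solution of $\lambda\rho=\sigma(-s-\rho)$. The function $\rho$ is continuous and decreasing. Put $\rho_0=\rho(0)$, and note that $\lambda\rho_0\le1/2$. The ratio $k(\theta)=\rho(-\theta)/\rho(\theta)$ is continuous and increasing, with $k(0)=1$.

**Lemma 2 (Inflation).** If $k(\theta)\ge2$, then $\theta\ge\log\min\{k(\theta),3\}+\min\{\rho_0,\rho_0^2\}/324$.

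*Proof.* By monotonicity and continuity we may assume $k(\theta)\in[2,3]$. Define
$$r=\rho(\theta)+\rho(-\theta)\ge\rho_0,\qquad P=\frac{\rho(-\theta)}r\in\Big[\frac23,\frac34\Big],\qquad Q=1-P,\qquad\tau=\frac1{\lambda r}-1 .$$
The equations for $\rho(\theta)$ and $\rho(-\theta)$ read
$$\theta+Qr=\log\frac{P+\tau}Q,\qquad-\theta+Pr=\log\frac{Q+\tau}P .$$
Their sum is $r=\log(1+\tau/P)+\log(1+\tau/Q)$. So $\tau>0$, and Bernoulli's inequality gives $r\le(1/P+1/Q)\log(1+\tau)\le6\log(1+\tau)$.

Eliminating $r$ from the two equations instead gives
$$\theta-\log k(\theta)=P\log\Big(1+\frac\tau P\Big)-Q\log\Big(1+\frac\tau Q\Big)=\int_Q^P\psi\Big(\log\Big(1+\frac\tau y\Big)\Big)\,dy,$$
where $\psi(\ell)=\ell-1+e^{-\ell}$. On $[0,\infty)$, the function $\psi$ is increasing and $\psi(\ell)\ge\min\{\ell,\ell^2\}/3$. Since $P-Q\ge1/3$, the integral is at least $\psi(\rho_0/6)/3$. ∎

#### B.2.2 Proof of Theorem 1

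**The source.** Let $a,b,u,f_1,\dots,f_{n^3}$ be orthonormal, and let $I$ be uniform on $[n^3]$. Put $\varepsilon=1/200$, $\delta=n^{-2/5}$ and $\omega=\varepsilon n^{-4/5}$.

| Type | Context $x$ | Probability | $p(1\mid x)$ |
|---|---|---|---|
| I | $a$ | $(1-\omega)/2$ | $3/4$ |
| II | $a+\delta b+f_I$ | $(1-\omega)/2$ | $3/4$ |
| III | $u-b+f_I$ | $\omega$ | $1$ |

The vectors $w=u$ and $w=(\log3)a$ show that this source is in $\mathcal P(1/2,2)$.

Let $m_1,m_2$ count the type I samples with tokens 1 and 2, and let $n_1,n_2$ do the same for type II. Let $M$ count the type III samples. We work on the event that all sampled indices are distinct and
$$m_1\le3m_2,\qquad n_1\ge3n_2,\qquad m_2,n_2\ge n/10,\qquad1\le M\le2\varepsilon n^{1/5}.$$
The sums $m_1-3m_2$ and $n_1-3n_2$ are centered and uncorrelated. By the central limit theorem, the first two conditions hold jointly with probability tending to $1/4$. The remaining conditions hold with probability tending to one.

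**Stationarity.** Fix $R>0$, and let $w$ correspond to $\widehat W_R$. Since $M\ge1$, the derivative of the empirical loss along $u$ is everywhere negative. The KKT conditions therefore give $\lambda>0$ such that
$$\lambda w=\sum_ty_tx_t\,\sigma(-y_t\langle w,x_t\rangle),$$
where $y_t=1$ for token 1 and $y_t=-1$ for token 2.

Write $\alpha=\langle w,a\rangle$, $\beta=\langle w,b\rangle$, $\theta=\alpha+\delta\beta$ and $s=\langle w,u-b\rangle$. The coordinate of $w$ on a sampled $f_i$ is $y_t\rho(y_t\theta)$ for type II and $\rho(s)$ for type III. On an unsampled $f_i$ it is zero. With $F=n_1\rho(\theta)-n_2\rho(-\theta)$, the coordinates $b,u,a$ give
$$\beta=\delta F-M\rho(s),\qquad s=2M\rho(s)-\delta F,\qquad\lambda\alpha\le\lambda F+m_2\big(3-4\sigma(\alpha)\big).\tag{2}$$
The last inequality uses $m_1\le3m_2$. From $n_1\ge3n_2$ we also have
$$F\ge n_2\,\rho(\theta)\,\big(3-k(\theta)\big).\tag{3}$$

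We first check that $F\ge0$. If $F<0$, then (3) gives $k(\theta)>3$, so $\theta>\log3$ by Lemma 2. But (2) gives $\beta<0$ and $\alpha\le\log3$, so $\theta<\log3$. This is a contradiction.

**The logit $s$ is at most 1.** Suppose $s>1$. Then $\rho(s)\le\rho_0$, and (2) gives $1+\delta F<2M\rho_0$. With $\zeta=\varepsilon n^{-2/5}$, it follows that
$$n^{-1/5}\le4\varepsilon\rho_0,\qquad F\le4\zeta n\rho_0,\qquad\delta\beta\le\delta^2F\le4\varepsilon n^{-1/5}\rho_0.\tag{4}$$

If $k(\theta)<3$, then $\rho(\theta)\ge\rho_0/3$, because $\max\{\rho(\theta),\rho(-\theta)\}\ge\rho_0$. Thus (3) and (4) give $k(\theta)\ge3-120\zeta$ in all cases. For large $n$, Lemma 2 yields
$$\theta\ge\log3-60\zeta+\min\{\rho_0,\rho_0^2\}/324 .$$

Next, (4) gives $\lambda F\le2\zeta n$. If $\alpha>\log3$, then (2) forces $\sigma(\alpha)\le3/4+5\zeta$. So $\alpha\le\log3+30\zeta$ for large $n$. Since $\theta=\alpha+\delta\beta$, we obtain
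$$\min\{\rho_0,\rho_0^2\}/324\le90\varepsilon n^{-2/5}+4\varepsilon n^{-1/5}\rho_0 .$$
For large $n$ this rules out $\rho_0\ge1$. If $\rho_0<1$, the first inequality in (4) bounds the right side by $(1440\varepsilon^3+16\varepsilon^2)\rho_0^2<\rho_0^2/324$. This is again a contradiction.

None of the thresholds on $n$ depends on $\lambda$, so $s\le1$ for every $R$. On each unsampled type III context, token 2 then has probability at least $\sigma(-1)>1/4$. Hence $\mathrm{Hal}(\widehat W_R)\ge\omega(1-n^{-2})/4$. ∎

### B.3 Look-ahead SGD

We use the chain rule for relative entropy and the Donsker–Varadhan inequality
$$\mathbb E_Pf\le\mathrm{KL}(P\|Q)+\log\mathbb E_Qe^f .$$
Let $\mu=N(W^\circ,\eta I)$, $p_t=p(\cdot|h_t)$ and $p_t^\circ=\mathbb S(W^\circ h_t)$.

#### B.3.1 Proof of Lemma 1

Consider the bijection $\Psi(W,z)=(W+\eta e_zh_t^\top,z)$. Let $\Gamma$ be the image of $\mu\otimes p_t^\circ$ under $\Psi$. Its density at $(Y,z)$ is proportional to
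$$\exp\Big(-\frac{\|Y-W^\circ-\eta e_zh_t^\top\|^2}{2\eta}+e_z^\top W^\circ h_t\Big)=\exp\Big(-\frac{\|Y-W^\circ\|^2}{2\eta}-\frac{\eta\|h_t\|^2}2\Big)\exp\big(e_z^\top Yh_t\big).$$
So under $\Gamma$, the conditional law of $z$ given $Y$ is $\mathbb S(Yh_t)$, whatever $W^\circ$ is.

In the setting of the lemma, $(Y_t,z_t)\sim\Gamma$, and therefore also $(Y_t,v_t)\sim\Gamma$. Hence $(W_t,v_t)=\Psi^{-1}(Y_t,v_t)$ has law $\mu\otimes p_t^\circ$. ∎

#### B.3.2 Key Lemma

Now run Definition 3 on the true source, and condition on $h_1,\dots,h_n$. Under this conditioning, $z_t\sim p_t$ is independent of $W_{t-1}$. Define
$$D_t=\mathrm{KL}\big(\mathrm{law}(W_t)\,\|\,\mu\big),\qquad\kappa_t=\mathrm{KL}(p_t\|p_t^\circ),$$
$$I_t=\mathbb E\,\mathrm{KL}\big(\mathrm{law}(z_t|Y_t)\,\|\,\mathbb S(Y_th_t)\big),\qquad J_t=\mathbb E\,\mathrm{KL}\big(\mathrm{law}(v_t|W_t)\,\|\,p_t^\circ\big).$$
All four quantities are nonnegative.

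**Lemma 3.** We have
$$D_n+\sum_{t=1}^n(I_t+J_t)=\frac{\|W^\circ\|^2}{2\eta}+\sum_{t=1}^n\kappa_t .$$

*Proof.* Let $\nu$ be the $Y$-marginal of $\Gamma$. Bijections preserve relative entropy, so independence and the chain rule give
$$D_{t-1}+\kappa_t=\mathrm{KL}\big(\mathrm{law}(Y_t,z_t)\,\|\,\Gamma\big)=\mathrm{KL}\big(\mathrm{law}(Y_t)\,\|\,\nu\big)+I_t .$$
The conditional law of $v_t$ given $Y_t$ agrees with that of $\Gamma$. Therefore
$$\mathrm{KL}\big(\mathrm{law}(Y_t)\,\|\,\nu\big)=\mathrm{KL}\big(\mathrm{law}(Y_t,v_t)\,\|\,\Gamma\big)=\mathrm{KL}\big(\mathrm{law}(W_t,v_t)\,\|\,\mu\otimes p_t^\circ\big)=D_t+J_t .$$
Sum over $t$ and use $D_0=\|W^\circ\|^2/(2\eta)$. ∎

#### B.3.3 Proof of Theorem 2

Since $Y_th_t=W_{t-1}h_t+\eta\|h_t\|^2e_{z_t}$, every token $v$ satisfies
$$e^{-\eta}\le\frac{\mathbb S_v(W_{t-1}h_t)}{\mathbb S_v(Y_th_t)}\le e^\eta.\tag{5}$$
In each part we argue conditionally on the contexts, and then average over them. Under this averaging, $\kappa_t$ has mean $\Delta$. Also, $(h_t,z_t)$ is independent of $W_{t-1}$. So the expected population loss of $\widehat W$ equals the expected average loss of $W_{t-1}$ on sample $t$.

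**(a)** Let $U=\gamma W^{\rm mm}$, so that $\|U\|\le1$. Let $K$ be the number of $t$ with $v_t\notin\mathcal S(h_t)$. By Definition 2,
$$\langle U,W_n-W_0\rangle=\eta\sum_t(e_{z_t}-e_{v_t})^\top Uh_t\ge\eta\gamma K .$$
Apply Donsker–Varadhan to $f(W)=\xi\langle U,W-W^\circ\rangle$ with $\xi>0$. This gives $\xi\,\mathbb E\langle U,W_n-W^\circ\rangle\le D_n+\xi^2\eta/2$. Optimizing over $\xi$ and using Lemma 3,
$$\mathbb E\langle U,W_n-W^\circ\rangle\le\sqrt{2\eta D_n}\le\|W^\circ\|+\Big(2\eta\sum_t\kappa_t\Big)^{1/2}.$$
Since $\mathbb EW_0=0$, we get $\eta\gamma\,\mathbb EK\le2\|W^\circ\|+(2\eta\sum_t\kappa_t)^{1/2}$. By (5),
$$\sum_t\mathbb E\sum_{v\notin\mathcal S(h_t)}\mathbb S_v(W_{t-1}h_t)\le e^\eta\,\mathbb EK .$$
Average over the contexts, using Jensen's inequality for the square root.

**(b)** Write $H$ for Shannon entropy. By (5), and because conditioning reduces entropy,
$$\mathbb E\big[-\log\mathbb S_{z_t}(W_{t-1}h_t)\big]\le\eta+\mathbb E\big[-\log\mathbb S_{z_t}(Y_th_t)\big]=\eta+H(z_t|Y_t)+I_t\le\eta+H(p_t)+I_t .$$
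Sum over $t$, and bound $\sum_tI_t$ by Lemma 3.

**(c)** Convexity gives $J_t\ge\mathrm{KL}(\mathrm{law}(v_t)\|p_t^\circ)$. Donsker–Varadhan with $f=(\log2)\mathbf 1_{A(h_t)}$ then gives
$$(\log2)\Pr[v_t\in A(h_t)]\le J_t+p_t^\circ(A(h_t)).$$
Sum over $t$, and apply Lemma 3 and (5). ∎

#### B.3.4 Proof of Corollary 1

Take $W^\circ=W^\star+RW^{\rm mm}$ with $R=\sqrt2B+\log(nV)$. Conditioned on $\mathcal S(h)$, the distribution $\mathbb S(W^\circ h)$ equals $p(\cdot|h)$. Every out-of-support logit lies at least $R-\sqrt2B=\log(nV)$ below every in-support logit. Hence $\Delta\le\log(1+1/n)\le1/n$.

Since $\|W^\circ\|\le B+R/\gamma$, $\gamma\le1$ and $nV\ge2$, Thm. 2(a) gives
$$\mathbb E\,\mathrm{Hal}(\widehat W)\le\frac e{\gamma^2n}\Big((2+2\sqrt2)B+2\log(nV)+\sqrt2\Big)\le\frac{14\,(B+\log(nV))}{\gamma^2n}.$$
For the second bound take $W^\circ=0$, for which $\Delta\le\log V$. ∎

### B.4 Proof of Theorem 3

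Let $\Lambda=\log_2(64n)$, and choose $C$ so that the hypothesis implies $\gamma^{-2}\ge4\Lambda^3$. Put
$$N_0=\min\big\{32\gamma\sqrt n,\ B/(2\Lambda^{5/2})\big\}.$$
It suffices to prove a lower bound of order $\max\{1,N_0\}/(\gamma^2n)$.

If $N_0<16$, the classical argument [22] applies. Take $k=\lfloor\gamma^{-2}\rfloor\le n$ orthonormal embeddings $h$, each of mass $1/(2n)$. Give each a single valid token, chosen uniformly and independently. Put the remaining mass on $h=0$, with a uniform token. Then $W^\star=0$ and $\|W^{\rm mm}\|^2=k/2$. Each of the $k$ contexts is unsampled with probability at least $1/2$, so the average hallucination rate is at least $k/(8n)$.

Now assume $N_0\ge16$. Let $N=2^L$ be the largest power of two not exceeding $N_0$, and set
$$\tau=\frac1{L+1},\qquad m=\Big\lfloor\frac N{484\gamma^2}\Big\rfloor .$$
Then $L+1\le\Lambda$, $m\ge N/(968\gamma^2)$ and $Nm\le8n$.

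**Contexts.** Take a complete binary tree with root $o$ and $N$ leaves. Assign a vector $a_y$ to each node $y$, and vectors $f_{k,1},\dots,f_{k,m}$ to each leaf $k$, all orthonormal. Fix signs $\epsilon_{k,i}\in\{\pm1\}$. There are two kinds of contexts.

- *Rare contexts.* For each leaf $k$ and $i\in[m]$, the following context has mass $1/(16n)$:
$$x_{k,i}=\tau\Big(a_k-\frac{11}Na_o\Big)+\epsilon_{k,i}f_{k,i}.$$
- *Frequent contexts.* For each internal node $y$ and each subset $A$ of its two children, let
$$x_{y,A}=a_y-(1-\tau)\sum_{y'\in A}a_{y'}.$$
These $4(N-1)$ contexts share the remaining mass equally, so each has mass at least $1/(8N)$.

All these vectors have norm at most 2.

**Supports.** For a leaf $j$, let $\pi_j$ be the sum of $a_y$ over the $L+1$ nodes on the path from $o$ to $j$. Define
$$u_j=\pi_j+\frac{11\tau}N\sum_{k,i}\epsilon_{k,i}f_{k,i}.$$
Then $\langle u_j,x_{k,i}\rangle=\tau\mathbf 1[k=j]$. Also, $\langle u_j,x_{y,A}\rangle$ lies in $\{\tau,1\}$ if $y$ is an ancestor of $j$, and is zero otherwise.

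In source $j$, the support of $x$ is $\{1\}$ when $\langle u_j,x\rangle>0$, and $\{1,2\}$ when $\langle u_j,x\rangle=0$. The vector $u_j/\tau$ satisfies Definition 2, so
$$\|W^{\rm mm}\|^2\le\frac{2\|u_j\|^2}{\tau^2}=2(L+1)^3+\frac{242\,m}N\le\gamma^{-2}.$$

**Probabilities.** On contexts with support $\{1,2\}$, let $p(1|x)=\sigma(\langle g_j,x\rangle)$, where
$$g_j=\frac{\log(4n)}\tau\sum_k(u_k-u_j)=\frac{\log(4n)}\tau\sum_k(\pi_k-\pi_j).$$
The sums run over all leaves, and the private coordinates cancel. Since $\|\pi_k-\pi_j\|\le\sqrt{2L}$,
$$\|W^\star\|\le\sqrt2\|g_j\|\le2N(L+1)^{3/2}\log(4n)\le2N\Lambda^{5/2}\le B .$$
Thus every choice of $(j,\epsilon)$ gives a source in $\mathcal P(\gamma,B)$.

Every context satisfies $\sum_k\langle u_k,x\rangle\ge\tau$. So $\langle g_j,x\rangle\ge\log(4n)$ whenever $\langle u_j,x\rangle=0$. Consequently $p(2|x)\le1/(4n)$ on all contexts.

**What the sample reveals.** Choose $j$ and the signs uniformly and independently. Generate sample $t$ from a context index and an independent uniform variable $\xi_t\in[0,1]$, with $z_t=2$ exactly when $\xi_t<p(2|x_t)$.

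Let $E$ be the event that all $\xi_t\ge1/(4n)$ and that at most $Nm/8$ samples are rare. The expected number of rare samples is $Nm/16$. A union bound and Markov's inequality give $\Pr[E]\ge1/4$. The event $E$ is independent of $(j,\epsilon)$, and on $E$ all observed tokens equal 1.

Condition on $E$, the context indices, the signs of the sampled rare contexts, and the learner's randomness. The output $w$ is now fixed, while $j$ and the unsampled signs remain independent and uniform.

Write $w_y=\langle w,a_y\rangle$. Say that an internal node $y$ *passes* if $\langle w,x_{y,A}\rangle>0$ for all four sets $A$. Call a leaf *good* if all its ancestors pass.

*Case 1: at most half of the leaves are good.* With probability at least $1/2$, the leaf $j$ is not good. Then some frequent context with support $\{1\}$ has $\langle w,x\rangle\le0$, so the decoder gives token 2 probability at least $1/2$ there. The conditional expected hallucination rate is at least
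$$\frac12\cdot\frac1{8N}\cdot\frac12=\frac1{32N}\ge\frac m{512\,n}.$$

*Case 2: more than half of the leaves are good.* If $y$ passes, take $A$ to be its children of positive weight. This gives $w_y>(1-\tau)\sum_{y'}(w_{y'})_+$, where the sum is over both children. The root passes, so $w_o>0$. Iterating down the tree,
$$w_o\ge(1-\tau)^L\sum_{k\text{ good}}(w_k)_+\ge\frac1e\sum_{k\text{ good}}(w_k)_+ .$$
Hence at most $eN/11<N/4$ good leaves have $w_k>11w_o/N$. So at least $N/4$ leaves have $w_k\le11w_o/N$. At least $Nm/4-Nm/8=Nm/8$ of their rare contexts are unsampled.

For each such context $x_{k,i}$, the sign $\epsilon_{k,i}$ is uniform, so $\langle w,x_{k,i}\rangle\le0$ with probability at least $1/2$. Independently, $j=k$ with probability $1/N$, and then token 2 is out of support. The conditional expected hallucination rate is at least
$$\frac{Nm}8\cdot\frac1{16n}\cdot\frac12\cdot\frac1N\cdot\frac12=\frac m{512\,n}.$$

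Since $\Pr[E]\ge1/4$, the average of $\mathbb E\,\mathrm{Hal}(\widehat W)$ over $(j,\epsilon)$ is at least $m/(2048n)$. This is of order $N_0/(\gamma^2n)$, and some source attains at least the average. ∎

**Intercepts.** Split the mass of each context $x$ equally between $x$ and $-x$, and swap the two tokens on $-x$. This changes neither $W^\star$ nor $W^{\rm mm}$. If $s=\langle w,x\rangle\le0$, then $\sigma(-b-s)+\sigma(b-s)\ge1$ for every intercept $b$. The same proof therefore covers decoders with an intercept.
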